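# APPROXIMATE LINEARITY AWAY FROM $O(p)$ DIRECTIONS FOR SUB-GAUSSIAN THIN-SHELL AND POINCARÉ PREDICTORS

Claude

*Autonomous unpublished manuscript*

Moment methods for the central mean subspace (CMS) require the predictors to satisfy a linearity condition at the unknown subspace. The usual justification is that the condition nearly holds for a subspace chosen at random. In this article we describe where it can fail. Suppose that the $p$ standardized predictors are sub-Gaussian and have thin shells in all subspaces of large dimension, or that they satisfy a Poincaré inequality. For a fixed structural dimension and a fixed tolerance, we show that there is a set of $O(p)$ directions such that every subspace nearly orthogonal to each of them has approximately normal coordinates and approximately satisfies the linearity condition. The approximations are measured against locally Lipschitz test functions. The order $p$ is optimal, and finite moments of all orders cannot replace sub-Gaussian tails. Consequently, for Lipschitz mean functions, ordinary least squares and iterative Hessian transformation produce vectors near every CMS that avoids these directions.

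*AMS subject classifications.* Primary 62H05; secondary 60F05, 62G08.

*Key words and phrases.* Central mean subspace, cumulants, IHT, linearity condition, pHd, projection pursuit, thin shell.

**1. Introduction.** Cook and Li (2002) introduced the *central mean subspace* (CMS) as the target of dimension reduction when the mean function is the object of study. They showed that ordinary least squares [OLS; Li and Duan (1989)] and principal Hessian directions [pHd; Li (1992)] produce vectors in it. They also proposed iterative Hessian transformation (IHT), which dispenses with the variance condition needed for pHd. All three methods retain one assumption. If $\mathbf Z\in\mathbb R^p$ is the standardized predictor and $\gamma$ is a basis for the CMS, then $\mathrm E(\mathbf Z|\gamma^T\mathbf Z)$ must be linear. Since $\gamma$ is unknown, one would like to know for which subspaces this is at least nearly true.

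The answer usually given, and the one to which Cook and Li appeal, is "for most of them." When $|\mathbf Z|^2/p$ is concentrated, most low-dimensional projections are nearly normal [Sudakov (1978); Diaconis and Freedman (1984)] and most of the conditional means are nearly linear [Hall and Li (1993)]. These results were made quantitative and extended by Bobkov (2003), Leeb (2013) and Steinberger and Leeb (2018), and Klartag (2007) obtained normal approximations for log-concave laws. Each of them bounds the *measure* of the exceptional subspaces. But a CMS is not drawn from the uniform distribution, and a set of exponentially small measure can still contain exponentially many nearly orthogonal directions.

Much more is known when the predictors are independent. By Lindeberg's theorem, a linear combination is nearly normal as soon as none of its coefficients is large, so the exceptions are tied to the $p$ coordinate axes. Goldstein and Wei (2019) bounded the bias of the OLS vector in these terms. There are similar criteria for normality under coordinate and other reflection symmetries [Meckes and Meckes (2007); Klartag (2009)]. In all of this work the special directions are supplied by the assumptions.

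We show that a criterion of Lindeberg's kind exists without independence, symmetry or preferred coordinates. Suppose that $\mathbf Z$ is sub-Gaussian with thin shells in all large subspaces, or satisfies a Poincaré inequality. Then, for each dimension and tolerance, its law determines $O(p)$ directions that play the part of the axes. Approximate normality and approximate linearity, in the weak sense defined below, hold at *every* subspace having small correlation with each of them.

Section 2 sets out the definitions and conditions. Section 3 gives the main theorem and the bound on cumulants behind it. In Section 4 we draw the consequences for OLS, IHT and pHd, and in Section 5 we give examples that limit possible improvements. Proofs are collected in the Appendix.

**2. Departures from linearity.** Throughout, $\mathrm E(\mathbf Z)=0$ and $\mathrm{Var}(\mathbf Z)=I_p$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|_q$ for the $L^q$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The symbol $\gamma$ denotes a $p\times k$ matrix with orthonormal columns, with $P_\gamma=\gamma\gamma^T$ and $Q_\gamma=I-P_\gamma$.

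2.1. *Three defects.* The CMS, $\mathcal S_{\mathrm E(Y|Z)}$, is the smallest subspace $\mathcal S(\gamma)$ for which $\mathrm E(Y|\mathbf Z)$ is a function of $\gamma^T\mathbf Z$. The *linearity condition* is $\mathrm E(Q_\gamma\mathbf Z|\gamma^T\mathbf Z)=0$. The *constant variance condition* is $\mathrm{Var}(\mathbf Z|\gamma^T\mathbf Z)=Q_\gamma$. Moment methods use these conditions only after multiplying by a function of $\gamma^T\mathbf Z$ and taking expectations, and we measure departures in the same way.

Let $\mathcal H$ be the class of functions $h:\mathbb R^k\to\mathbb R$ with $h(0)=0$ and $|h(s)-h(t)|\le(1+|s|+|t|)|s-t|$.

DEFINITION 1. With $G$ standard normal in $\mathbb R^k$, the defects of normality, linearity and constant variance at $\gamma$ are
$$
\begin{aligned}
\ell_0(\gamma)&=\sup_{h\in\mathcal H}|\mathrm Eh(\gamma^T\mathbf Z)-\mathrm Eh(G)|,\\
\ell_1(\gamma)&=\sup_{h\in\mathcal H}|\mathrm E\{h(\gamma^T\mathbf Z)Q_\gamma\mathbf Z\}|,\\
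\ell_2(\gamma)&=\sup_{h\in\mathcal H}\|\mathrm E\{h(\gamma^T\mathbf Z)(Q_\gamma\mathbf Z\mathbf Z^TQ_\gamma-Q_\gamma)\}\|.
\end{aligned}
$$

Linearity holds exactly when $\ell_1=0$, and both conditions hold exactly when $\ell_1=\ell_2=0$. Some smoothness of $h$ is needed if discrete predictors are to be covered, because a generic projection of a discrete vector determines the whole vector.

2.2. *Regular predictors.* We use the following conditions.

R.1: $\mathrm E\exp\{(v^T\mathbf Z)^2/K^2\}\le2$ for every unit vector $v$.

R.2: $\mathrm{Var}(|P\mathbf Z|^2/d)\le\omega(d)^2$ for every orthogonal projection $P$ of rank $d\ge1$, where $\omega$ is a fixed sequence tending to zero.

R.3: $\mathrm{Var}\,f(\mathbf Z)\le K^2\mathrm E|\nabla f(\mathbf Z)|^2$ for every locally Lipschitz $f$.

DEFINITION 2. The predictor $\mathbf Z$ is *regular* if it satisfies both R.1 and R.2, or if it satisfies R.3.

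Condition R.2 is the thin-shell hypothesis of Diaconis and Freedman and of Hall and Li, imposed on all marginals of $\mathbf Z$. The sequence $\omega$ may decrease arbitrarily slowly. Conditions R.1 and R.2 allow discrete laws, and they are preserved under arbitrary mixing of standardized laws with the same $K$ and $\omega$.

The Poincaré inequality R.3 implies R.2 with $\omega(d)=2K/\sqrt d$. It also implies $\mathrm E\exp(|v^T\mathbf Z|/CK)\le2$ for unit $v$ and an absolute constant $C$ [Gromov and Milman (1983)]. In either case, therefore, each moment of $v^T\mathbf Z$ is bounded uniformly in $v$ and $p$.

All constants below may depend on $K$ and $\omega$. None depends on $p$ or on any other feature of the law of $\mathbf Z$.

**3. The exceptional directions.**

3.1. *Main result.* The next definition generalizes the requirement that no coefficient be large.

DEFINITION 3. Let $\mathcal D$ be a set of unit vectors. A vector or matrix $\gamma$ is $(\mathcal D,\delta)$-*diffuse* if $|\gamma^Te|\le\delta$ for every $e\in\mathcal D$.

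THEOREM 1. *For each $k\ge1$ and $\varepsilon>0$ there are constants $\delta>0$ and $C$ with the following property. For every regular $\mathbf Z$ in $\mathbb R^p$ there are sets $\mathcal D_1\subseteq\mathcal D_2$, of at most $Cp$ and $Cp^2$ unit vectors respectively, such that:*

(i) *$\ell_0(\gamma)\le\varepsilon$ and $\ell_1(\gamma)\le\varepsilon$ for every $(\mathcal D_1,\delta)$-diffuse $\gamma$;*

(ii) *in addition, $\ell_2(\gamma)\le\varepsilon$ for every $(\mathcal D_2,\delta)$-diffuse $\gamma$.*

The sets are determined by the predictors alone, so they serve for every response at once.

The theorem can also be read as a count. We use the following elementary fact several times:

(P) If vectors in the unit ball have pairwise inner products at most $\eta^2/2$ in absolute value, and $|y|\le1$, then at most $2/\eta^2$ of them satisfy $|u^Ty|>\eta$.

Indeed, if $N$ of them do, then $N^2\eta^2\le|\sum\pm u_i|^2\le N+N^2\eta^2/2$ for a suitable choice of signs. The sphere contains exponentially many directions with pairwise correlations below $\delta^2/2$. By (P) and Theorem 1 with $k=1$, at most $O(p)$ members of any such family have a linearity defect above $\varepsilon$.

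3.2. *Cumulants.* Let $\kappa(x_1,\dots,x_m)$ be the joint cumulant of $x_1^T\mathbf Z,\dots,x_m^T\mathbf Z$. It is a symmetric multilinear form, bounded by a constant times $\prod|x_i|$. Theorem 1 rests on the following result.

THEOREM 2. *For each $m\ge3$ and $\varepsilon>0$ there are constants $\delta>0$ and $C$ with the following property. Let $\mathbf Z$ be regular, and let $u_1,\dots,u_N$ be a sequence in the unit ball with $|u_i^Tu_j|\le\delta$ for $i\ne j$. If the $m$th cumulant of each $u_i^T\mathbf Z$ has absolute value at least $\varepsilon$, then $N\le Cp$.*

For a sub-Gaussian predictor the proof proceeds as follows. A sufficiently noisy observation of $\mathbf Z$ says little about $\mathbf Z$. Because of this, a moment can be rewritten, up to a small error, as a sum of terms in which two arguments are joined through a random matrix of controlled size. Such terms are nearly unchanged when the two arguments are replaced by an average over related members of the sequence. If $N$ is much larger than $p$, this average is a matrix with no large singular value, and the thin-shell condition says that a cumulant nearly vanishes on such a matrix.

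This reasoning works directly when one argument is spread evenly over a subspace containing all the arguments.

PROPOSITION 1. *For each $m\ge3$, $L\ge1$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $\mathbf Z$ be regular, and let $x=(x_1,\dots,x_m)$ be a finitely supported random tuple in the unit ball of a subspace of dimension at most $d$. Suppose that*
$$\mathrm E(x_1x_1^T)\preceq(L/d)I,\qquad \sup_{|y|\le1}\Pr(|x_1^Ty|>\delta)\le\delta/d.\tag{3.1}$$
*Then $\mathrm E|\kappa(x)|\le\varepsilon$.*

A general sequence can occupy subspaces of about $\log p$ different sizes. The rest of the proof of Theorem 2 combines these without losing a logarithmic factor.

Linearity and constant variance involve cumulants with one and two unrestricted arguments, respectively. These are covered by the next proposition.

PROPOSITION 2. *For integers $r\ge0$ and $m_0\ge3$, and $\varepsilon>0$, there are constants $\delta>0$ and $C$ with the following property. For every regular $\mathbf Z$ there is a set $\mathcal D$ of at most $Cp^{r!}$ unit vectors such that $|\kappa(x_1,\dots,x_m)|\le\varepsilon$ whenever $3\le m\le m_0$, the $x_i$ are in the unit ball, at least one of them is $(\mathcal D,\delta)$-diffuse, and at most $r$ of them are not.*

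**4. Vectors near the central mean subspace.**

4.1. *OLS, IHT and pHd.* Let $\beta_{yz}=\mathrm E(Y\mathbf Z)$ and $\Sigma_{yzz}=\mathrm E\{(Y-\mathrm EY)\mathbf Z\mathbf Z^T\}$. IHT uses the vectors $\Sigma_{yzz}^j\beta_{yz}$, the first of which is the OLS vector. Neither linearity nor constant variance is assumed in this section.

COROLLARY 1. *Let $\mathbf Z$ be regular, and fix $k$ and $\varepsilon$. The constants and sets in Theorem 1 can be chosen so that the following hold for every square-integrable $Y$ with $\mathrm E(Y|\mathbf Z)=f(\gamma^T\mathbf Z)$ and $f$ $1$-Lipschitz.*

(i) *If $\gamma$ is $(\mathcal D_1,\delta)$-diffuse, then $|Q_\gamma\Sigma_{yzz}^j\beta_{yz}|\le\varepsilon$ for $0\le j<k$.*

(ii) *If $\gamma$ is $(\mathcal D_2,\delta)$-diffuse, then $\|\Sigma_{yzz}-P_\gamma\Sigma_{yzz}P_\gamma\|\le\varepsilon$.*

One need not know $\mathcal D_1$ to benefit from this. Let $B=(\beta_{yz},\dots,\Sigma_{yzz}^{k-1}\beta_{yz})$. Given $n$ iid observations, compute the sample version of $B$ from the sample-standardized predictors and transform it back to the $\mathbf Z$ scale. Let $\widehat P$ be the projection onto its columns.

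COROLLARY 2. *Assume R.1 and R.2, and fix $k$, $\varepsilon>0$ and $s>0$. There are constants $\delta>0$ and $C$, and a set $\mathcal D$ of at most $Cp$ unit vectors, with the following property. Suppose that $Y$ is as in Corollary 1, $|Y|\le1$, the smallest singular value of $B$ is at least $s$, and $\gamma$ is $(\mathcal D,\delta)$-diffuse. If $n\ge Cp$, then $\|\widehat P-P_\gamma\|\le\varepsilon$ with probability at least $1-e^{-p}$.*

4.2. *Subspaces that are not diffuse.* Cook and Li's COZY vectors are the vectors $\mathrm E\{(UY+V)\mathbf Z\}$ with $U$ and $V$ functions of $\gamma^T\mathbf Z$. Each has the form $\mathrm E\{h(\gamma^T\mathbf Z)\mathbf Z\}$. For a general $\gamma$ they can be far from the CMS. Their bias is nevertheless approximately sparse, relative to a list of directions that does not depend on the regression.

THEOREM 3. *For each $k$ and $\varepsilon>0$ there is a constant $C$ with the following property. Every regular $\mathbf Z$ has a set $\mathcal D$ of at most $Cp^C$ unit vectors such that, for every $\gamma$, there are $e_1,\dots,e_s\in\mathcal D$, $s\le C$, for which all the vectors $\mathrm E\{h(\gamma^T\mathbf Z)\mathbf Z\}$, $h\in\mathcal H$, lie within $\varepsilon$ of $\mathcal S(\gamma,e_1,\dots,e_s)$.*

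**5. Illustrations of sharpness.** Let $p=2q$ and $\mathbf Z=(\xi,G)$, where $G$ is standard normal in $\mathbb R^q$ and independent of $\xi$. We consider three choices of $\xi\in\mathbb R^q$.

(a) The coordinates of $\xi$ are independent random signs.

(b) $\xi$ is an equal mixture of $N(0,I/2)$ and $N(0,3I/2)$.

(c) $q=2^n$ and $\xi_a=(-1)^{F(a)}$ for $a\in\mathbb F_2^n$, where $F$ is a uniformly chosen polynomial of degree at most two.

PROPOSITION 3. *In case (a), R.1 and R.2 hold. In case (b), R.1 holds. In case (c), R.2 holds and each moment of $v^T\mathbf Z$ is bounded uniformly in $p$ and in unit $v$. There is an absolute $\varepsilon_0>0$ with the following property. Fix $\delta\in(0,1)$, let $q$ be large, and suppose that $\ell_1(\gamma)\le\varepsilon_0$ for all $(\mathcal D,\delta)$-diffuse unit vectors $\gamma$. Then, in the three cases, the size of $\mathcal D$ is at least*
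$$\delta^2q/8,\qquad \tfrac12\exp(\delta^2q/8),\qquad q^{(\log_2q)/3}.$$

Case (a) shows that the order $p$ in Theorem 1(i) is optimal. Case (b) shows that R.2 cannot be dropped. Case (c) shows that R.1 cannot be replaced by finite moments of all orders. In that example thin shells are present in every large subspace, so the classical theorems on normality of random projections apply in each of them. Even so, no polynomial number of directions accounts for the failures of linearity.

**6. Discussion.** Methods that avoid the linearity condition do so by fitting nonlinear regressions [Xia, Tong, Li and Zhu (2002); Li and Dong (2009)] or by using the predictor density [Yuan, Xu, Kpotufe and Hsu (2023)]. For regular predictors and a fixed tolerance, our results locate the bias that these methods guard against. It arises only if the CMS is appreciably correlated with one of $O(p)$ directions belonging to the predictor distribution. Such correlation does occur, for instance in sparse regressions with independent non-normal predictors, and Theorem 3 then describes the bias.

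The results have limits. The constants are free of $p$, but we have not made their dependence on $k$ and $\varepsilon$ explicit, and the proof would give poor values. The defects are weak measures, whereas Hall and Li and their successors treat the conditional moments themselves. We establish the existence of the exceptional directions without giving an efficient way to compute them. Finally, we do not know whether $Cp^2$ in Theorem 1(ii) can be reduced to $Cp$.

## APPENDIX: PROOFS

Until the end of the proof of Theorem 2, $C$ denotes constants depending only on $m$, $K$ and $\omega$. A multilinear form extends linearly to a matrix $M=\sum s_ib_ic_i^T$ placed in two of its arguments. For example, $\kappa(M;x_3,\dots,x_m)=\sum s_i\kappa(b_i,c_i,x_3,\dots,x_m)$.

LEMMA 1. *Let $\mathbf Z$ be regular and $m\ge3$. For each $\eta>0$ there is a $C_\eta$ such that, for all $M$ and all $x_3,\dots,x_m$ in the unit ball,*
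$$|\kappa(M;x_3,\dots,x_m)|\le\eta\|M\|_*+C_\eta\|M\|.$$

PROOF. Let $P$ be a projection of rank $d$. For $S\subseteq\{3,\dots,m\}$ define $t_S$ by $v^Tt_S=\kappa(v,(x_i)_{i\in S})$, so that $|t_S|\le C$. The formula for the cumulant of a product gives
$$\mathrm{cum}(|P\mathbf Z|^2,x_3^T\mathbf Z,\dots,x_m^T\mathbf Z)=\kappa(P;x_3,\dots,x_m)+\sum_St_S^TPt_{S^c}.$$
Since $m\ge3$, the left side is unchanged when $d$ is subtracted from $|P\mathbf Z|^2$. By Hölder's inequality and R.2, its absolute value is at most $Cd\,\omega(d)$. Hence $|\kappa(P;x_3,\dots,x_m)|\le\eta d+C_\eta$.

A positive semidefinite $M$ equals $\int_0^{\|M\|}P_t\,dt$, where $P_t$ is its spectral projection for $(t,\infty)$, and $\int\mathrm{rank}(P_t)\,dt=\|M\|_*$. This proves the lemma for such $M$. In general, symmetrize $M$ and separate its positive and negative parts. □

Apart from R.2 and marginal moment bounds, R.1 and R.3 enter the proof of Theorem 2 only through the next lemma. Call $\sup_{|v|=1}\|v^TU\|_{2m}$ the *scale* of a random vector $U$.

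LEMMA 2. *Let $\mathbf Z$ be regular, let $\mathcal V$ be a subspace of dimension at most $d$, and let $1\le\sigma\le\sqrt d$. Let $R_2,\dots,R_m$ be symmetric operators on $\mathcal V$ with $R_l\succeq I$ and $\|R_l\|_F^2\le2d$. On $\mathbb R^p\times\mathcal V^{m-1}$, the form $\kappa(y_1,\dots,y_m)$ is a sum of at most $C$ forms of the following two types:*
$$\mathrm E\Big\{(y_1^Ta)\prod_{i\ge2}y_i^TU_i\Big\},\tag{A.1}$$
*where $\mathrm E|a|^2\le Cd/\sigma^2$, and $a$ and the $U_i$ have scale at most $C$; and*
$$\mathrm E\Big\{(y_1^TAR_l^{-1}y_l)\prod_{i\ne1,l}y_i^TU_i\Big\},\tag{A.2}$$
*where $2\le l\le m$, $\mathrm E\|A\|_F^2\le Cd$, and the $U_i$ have scale at most $C\sigma$.*

The entropy step below is standard; see, for example, Russo and Zou (2016). The use of added Gaussian noise was suggested by the covering argument of Latała (2006). Diakonikolas, Hopkins, Pensia and Tiegel (2024) showed, by another method, that sub-Gaussian tails impose dimension-free structure on moment tensors. Iterating the Poincaré inequality to control such tensors is familiar from Kothari and Steinhardt (2017).

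PROOF. Let $G_2,\dots,G_m$ be independent standard normal vectors in $\mathcal V$, independent of everything else.

First assume R.1. By the moment–cumulant formula, $\kappa$ is a fixed linear combination of forms $T(y)=\mathrm E\prod_iy_i^T\xi_i$, where each $\xi_i$ is a copy of $\mathbf Z$. The copies are equal within the blocks of a partition and independent across blocks. Fix one such form, and put
$$W_i=\sigma^{-1}R_iP_{\mathcal V}\xi_i+G_i,\qquad a=\mathrm E(\xi_1|W_2,\dots,W_m).$$
By Jensen's inequality, $a$ has scale at most $C$.

The Kullback–Leibler divergence of the law of $(\xi,W)$ from that of $(\xi,G)$ is $\sum_i\|R_i\|_F^2/(2\sigma^2)\le md/\sigma^2$. Let $b(W)=a/|a|$, with $b=0$ when $a=0$. By independence and R.1, $\mathrm E\exp\{(b(G)^T\xi_1)^2/K^2\}\le2$. The variational inequality for relative entropy therefore gives
$$\mathrm E\{b(W)^T\xi_1\}^2\le K^2(\log2+md/\sigma^2).$$
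Since $\mathrm E|a|^2=\mathrm E\{|a|\,b(W)^T\xi_1\}$, the Cauchy–Schwarz inequality yields $\mathrm E|a|^2\le Cd/\sigma^2$.

Put $\zeta_i=\sigma R_i^{-1}W_i=P_{\mathcal V}\xi_i+\sigma R_i^{-1}G_i$, which has scale at most $C\sigma$. The $G_i$ are centered and independent, and $\zeta_i$ is a function of $W$. Hence
$$T(y)=\mathrm E\Big\{(y_1^T\xi_1)\prod_{i\ge2}y_i^T\zeta_i\Big\}=\mathrm E\Big\{(y_1^Ta)\prod_{i\ge2}y_i^T\zeta_i\Big\}.$$
Replace the $\zeta_i$ by the $\xi_i$ one at a time. This expresses $T$ as a form (A.1) plus
$$\sum_{l=2}^m\sigma\,\mathrm E\Big\{(y_1^Ta)(G_l^TR_l^{-1}y_l)\prod_{2\le i<l}y_i^T\xi_i\prod_{i>l}y_i^T\zeta_i\Big\}.$$
The $l$th term is of type (A.2), with $A=\sigma\mathrm E\{aG_l^T|\xi,(G_i)_{i\ne l}\}$. Bessel's inequality gives $\mathrm E\|A\|_F^2\le\sigma^2\mathrm E|a|^2\le Cd$.

Now assume R.3. Define symmetric tensors $\mathcal A_j(z)$ by
$$e^{t^Tz}/\mathrm Ee^{t^T\mathbf Z}=\sum_j\langle\mathcal A_j(z),t^{\otimes j}\rangle/j!.$$
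For a symmetric tensor $S$ of order $j\ge1$, the polynomial $f_S=\langle\mathcal A_j,S\rangle$ satisfies $\mathrm Ef_S(\mathbf Z)=0$ and $\partial_if_S=jf_{S_i}$, where $S_i$ is the $i$th slice of $S$. Repeated use of R.3 gives $\|f_S(\mathbf Z)\|_2\le K^jj!\,\|S\|_F$. Differentiating $\log\mathrm Ee^{t^T\mathbf Z}$ in the direction $v$ shows that $\kappa(v,S)=\mathrm E\{(v^T\mathbf Z)f_S(\mathbf Z)\}$. Consequently $\|\kappa(v,\cdot,\dots,\cdot)\|_F\le C|v|$.

It follows that $\kappa$ itself is of type (A.2), with $l=2$, $U_i=G_i$ and $A=\kappa(\cdot,R_2\,\cdot,G_3,\dots,G_m)$. Indeed, by symmetry, $\mathrm E\|A\|_F^2\le C\|R_2\|_F^2\le Cd$. □

Taking $\sigma=1$ and $R_l=I$, and applying the Cauchy–Schwarz inequality to (A.1) and (A.2), gives a simple consequence. If $y$ is a random tuple with $y_2,\dots,y_m\in\mathcal V$ and $\mathrm E(y_1y_1^T)\preceq\lambda I$, then
$$\mathrm E|\kappa(y)|\le C(\lambda d)^{1/2}\Big(\mathrm E\prod_{i\ge2}|y_i|^2\Big)^{1/2}.\tag{A.3}$$

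PROOF OF PROPOSITION 1. Changing the sign of $x_1$ wherever $\kappa(x)<0$ preserves (3.1), so it suffices to bound $\mathrm E\kappa(x)$. Let $\mu$ be the law of $x$ and $\mathcal V$ the subspace. We choose $\sigma\ge1$, then an integer $t$, and then $\delta$.

If $d<\sigma^2$, summing (3.1) over a basis of $\mathcal V$ gives $\mathrm E|x_1|^2\le\sigma^2\delta^2+\delta$, and the result follows for small $\delta$. Assume from now on that $d\ge\sigma^2$.

*Step 1: averaging operators.* For $2\le l\le m$, let $R_l=\{I+d\,\mathrm E(x_lx_l^T)\}^{1/2}$ on $\mathcal V$, and put $w_l=R_l^{-1}x_l$. These operators meet the conditions of Lemma 2. Also $|w_l|\le1$ and $\mathrm E(w_lw_l^T)\preceq I/d$.

Let $\mathcal K_l$ be the operator on $L^2(\mu)$ with kernel
$$k_l(x,x')=(d/L)(x_1^Tx_1')(w_l^Tw_l').$$
This kernel is positive semidefinite and $|k_l|\le d$. By the Cauchy–Schwarz inequality, $\int|k_l(x,x')|\,d\mu(x')\le1$ for each $x$. Thus $0\preceq\mathcal K_l\preceq I$, and the kernels of all positive powers of $\mathcal K_l$ obey the same two bounds. (The kernel is modeled on the "pretty good measurement" of quantum information theory; see Barnum and Knill (2002).)

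Put $\Lambda_l=I-(I-\mathcal K_l)^t$. This is a self-adjoint contraction. It is also a polynomial in $\mathcal K_l$ with no constant term, whose coefficients have absolute sum at most $2^t$. Let $M_l(x)$ be the result of applying $\Lambda_l$ entrywise to the function $x\mapsto x_1x_l^T$. We claim that
$$\|M_l(x)\|_*\le2^t,\qquad \mathrm E\|M_l(x)\|_F^2\le2\cdot4^t\delta.\tag{A.4}$$
The first bound follows from the kernel bounds. For the second, let $g$ be the kernel of $\Lambda_l^2$, so that $|g|\le4^td$ and $\int|g(x,x')|\,d\mu(x')\le4^t$. Then
$$\mathrm E\|M_l\|_F^2=\iint g(x,x')(x_1^Tx_1')(x_l^Tx_l')\,d\mu(x)\,d\mu(x').$$
Pairs with $|x_1^Tx_1'|\le\delta$ contribute at most $4^t\delta$. By (3.1), the other pairs contribute at most $4^td\cdot\delta/d$.

*Step 2: a corrected mean.* For an $m$-linear form $F$, let $F_l(x)$ be its value with $M_l(x)$ in arguments $1$ and $l$, and $x_i$ in each remaining argument. Define the linear functional
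$$\mathcal L(F)=\mathrm E\Big\{F(x)-\sum_{l=2}^mF_l(x)\Big\}.$$
By Lemma 1 and (A.4), for every $\eta>0$,
$$|\mathrm E\kappa(x)-\mathcal L(\kappa)|\le m2^t\big(\eta+C_\eta\sqrt{2\delta}\big).\tag{A.5}$$
It remains to bound $\mathcal L$ on the two types of forms in Lemma 2. We take their random ingredients to be independent of $x$. Norms below refer to the product measure.

*Step 3: forms of type (A.1).* We have $\|x_1^Ta\|_2^2\le CL/\sigma^2$ and $\|x_1^Ta\|_6\le C$. Hence
$$\|x_1^Ta\|_4^4\le\|x_1^Ta\|_2\,\|x_1^Ta\|_6^3\le C\sqrt L/\sigma.$$
Let $\phi_l=\prod_{i\ne1,l}x_i^TU_i$. Since $\Lambda_l$ is self-adjoint,
$$\mathrm EF_l(x)=\mathrm E\{(x_1^Ta)(x_l^TU_l)\,\Lambda_l\phi_l\},$$
and $\mathrm EF(x)$ is the same expression without $\Lambda_l$. Now $\|\Lambda_l\phi_l\|_2\le\|\phi_l\|_2\le C$, so Hölder's inequality gives
$$|\mathcal L(F)|\le CL^{1/8}\sigma^{-1/4}.\tag{A.6}$$
This bound does not depend on $t$.

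*Step 4: forms of type (A.2).* Let $l$ be the distinguished argument, define $\phi_l$ as above, and put $f(x)=x_1^TAw_l$. Then
$$\mathrm E\{F(x)-F_l(x)\}=\mathrm E\{\phi_l\,(I-\mathcal K_l)^tf\}.$$
The map $\Phi:A\mapsto(d/L)^{1/2}x_1^TAw_l$, from matrices with the Frobenius norm to $L^2(\mu)$, satisfies $\Phi\Phi^*=\mathcal K_l$. Therefore
$$\|(I-\mathcal K_l)^t\Phi\|^2\le\sup_{0\le s\le1}s(1-s)^{2t}\le1/t.$$
Since $\mathrm E\|A\|_F^2\le Cd$, we obtain $|\mathrm E(F-F_l)|\le C\sigma^m(L/t)^{1/2}$.

For $j\ne1,l$,
$$\mathrm EF_j(x)=\mathrm E\Big\{(Aw_l)^TM_j(x)U_j\prod_{i\ne1,l,j}x_i^TU_i\Big\}.$$
Fix $x$ and take a singular value decomposition $M_j(x)=\sum s_ib_ic_i^T$. The conditional expectation given $x$ is bounded in absolute value by
$$C\sigma^m\sum_is_i\big[\mathrm E\{(b_i^TAw_l)^2|x\}\big]^{1/2}\le C\sigma^m\|M_j(x)\|_F\big[\mathrm E\{|Aw_l|^2\,|\,x\}\big]^{1/2}.$$
Now $\mathrm E|Aw_l|^2\le\mathrm E\|A\|_F^2/d\le C$. Using (A.4), we conclude that
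$$|\mathcal L(F)|\le C\sigma^m\big\{(L/t)^{1/2}+2^t\delta^{1/2}\big\}.\tag{A.7}$$

Choose $\sigma$ to make (A.6) small, then $t$ to make the first term of (A.7) small, and then $\eta$ to make the first term of (A.5) small. The remaining terms tend to zero with $\delta$. □

PROOF OF THEOREM 2. We find an $\eta>0$ such that every finitely supported random vector $u$ in the unit ball with
$$\sup_{|y|\le1}\Pr(|u^Ty|>\eta)\le\eta/p\tag{A.8}$$
satisfies $\mathrm E|\kappa(u,\dots,u)|<\varepsilon$. This is enough. Take $\delta=\eta^2/2$ and let $u$ be uniform on the given sequence. If $N\ge2p/\eta^3$, then (P) gives (A.8), a contradiction.

*Step 1: splitting by dimension.* Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathrm E(uu^T)$, and set $\lambda_i=0$ for $i>p$. Let $D_j$ project onto the eigenvectors with indices $2^j\le i<2^{j+1}$. Put $P_j=D_0+\dots+D_j$, $P_{-1}=0$ and $\alpha_j=2^j\lambda_{2^j}$. Then
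$$\mathrm E|D_ju|^2\le\alpha_j,\qquad\sum_j\alpha_j\le2.$$

Expand $\kappa(u,\dots,u)$ as the sum of the terms $\kappa(D_{j_1}u,\dots,D_{j_m}u)$. In each term, rank the arguments by the pairs $(j_i,i)$ in lexicographic order. Group the terms according to which arguments are highest and second highest, and let $j$ be the block of the second highest. By symmetry of $\kappa$, this gives $m(m-1)$ sums of the form
$$\sum_{0\le j\le\log_2p}\kappa(T_ju,D_ju,Q_{j3}u,\dots,Q_{jm}u),\tag{A.9}$$
where $T_j\in\{I-P_{j-1},I-P_j\}$ and $Q_{ji}\in\{P_{j-1},P_j\}$. It suffices to make the mean absolute value of (A.9) arbitrarily small. We choose parameters $g,b,\tau,\theta,\eta$ in that order.

*Step 2: distant blocks.* For an integer $g\ge1$, write $T_j=T_j'+(I-P_{j+g})$, where $T_j'=T_jP_{j+g}$. Apply (A.3) with $\mathcal V$ the range of $P_j$, $d=2^{j+1}$ and $\lambda=\lambda_{2^{j+g+1}}$. The terms containing $I-P_{j+g}$ contribute at most
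$$C2^{-g/2}\sum_j(\alpha_{j+g+1}\alpha_j)^{1/2}\le C2^{-g/2}.$$
Fix $g$ to make this small, and replace $T_j$ by $T_j'$ in (A.9).

Put $s_j=|(P_{j+g}-P_{j-1})u|^2$. Then $|T_j'u|^2\le s_j$, $|D_ju|^2\le s_j$ and $\sum_js_j\le g+1$. For a given $u$, call $j$ *light* if $s_j\le\tau$ and *heavy* otherwise.

*Step 3: light indices.* Fix $u$ and an integer $b$. Divide the light indices into at most $b+1$ classes according to the value of $\lfloor b|P_ju|^2\rfloor$. If $j_0$ is the first index in the class of $j$, then $|Q_{ji}u-P_{j_0}u|\le b^{-1/2}+\tau^{1/2}$. Replacing every $Q_{ji}u$ by $P_{j_0}u$ therefore changes the sum of the light terms by at most $C(g+1)(b^{-1/2}+\tau^{1/2})$.

After this replacement, a class contributes $\kappa(M;P_{j_0}u,\dots,P_{j_0}u)$, where $M$ is the sum of $(T_j'u)(D_ju)^T$ over the class. The nuclear norms of these matrices add up to at most $g+1$. Because the vectors $D_ju$ are orthogonal, each matrix has $\|M\|_F^2=\sum|T_j'u|^2|D_ju|^2\le\tau$. By Lemma 1, for any $\eta'>0$ the classes contribute at most
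$$\eta'(g+1)+(b+1)C_{\eta'}\sqrt\tau.$$
Choose $b$ large, then $\eta'$ small, and then $\tau$ small. The sum of the light terms is then small, uniformly in $u$.

*Step 4: heavy indices.* Let $\pi_j=\Pr(s_j>\tau)$, so that $\sum_j\pi_j\le(g+1)/\tau$. Take $\theta\in(0,1)$. Each term of (A.9) is bounded by $C$, so the indices with $\pi_j<\theta(\alpha_j+2^j/p)$ contribute at most $C\theta$ in mean.

For any other $j$, condition on $s_j>\tau$, and set $d=2^{j+g+1}$ and $L=2^{g+1}/\theta$. All the arguments of the $j$th term lie in the unit ball of the range of $P_{j+g}$, whose dimension is at most $d$. The conditional second moment matrix of $T_j'u$ has norm at most
$$\lambda_{2^j}/\pi_j\le1/(\theta2^j)=L/d.$$
By (A.8), for $|y|\le1$,
$$\Pr(|y^TT_j'u|>\eta\mid s_j>\tau)\le\eta/(p\pi_j)\le L\eta/d.$$
If $\eta$ is small enough, Proposition 1 applies with tolerance $\theta\tau/(g+1)$. These indices then contribute at most $\theta$ in mean. Since $\theta$ can be taken arbitrarily small, the proof is complete. □

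In the remaining proofs, $C$ may also depend on the fixed integers $k$, $r$ and $m_0$.

PROOF OF PROPOSITION 2. First let $r=0$. For each order $3\le m\le m_0$, take a longest sequence of the kind in Theorem 2, with a sufficiently small tolerance. Let $\mathcal D$ consist of the members of these sequences, normalized to unit length, and take the smallest of the corresponding $\delta$'s. If $u$ is diffuse and in the unit ball, then $|\kappa(u,\dots,u)|$ is below the tolerance, since otherwise $u$ would extend a sequence. With independent random signs $s_i$,
$$\kappa(x_1,\dots,x_m)=\frac{m^m}{m!}\mathrm E\{s_1\cdots s_m\,\kappa(u,\dots,u)\},\qquad u=m^{-1}\sum_is_ix_i.\tag{A.10}$$
Here $u$ is diffuse if all the $x_i$ are. This proves the case $r=0$.

For $r\ge1$ we need an auxiliary statement. Define Hermite variables by $H_t(u)=|u|^t\mathrm{He}_t(u^T\mathbf Z/|u|)$. For a tuple $e=(e_1,\dots,e_r)$ of unit vectors, put
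$$\Delta_e(u)=\max_{S\subseteq\{1,\dots,r\},\ 1\le t\le m_0}\Big|\mathrm E\Big\{H_t(u)\prod_{i\in S}e_i^T\mathbf Z\Big\}\Big|.$$
Let $|u|\le1$, and expand the powers of $u^T\mathbf Z$ in the $H_t(u)$. The moments entering $\kappa(e_1,\dots,e_r,u,\dots,u)$ then differ by at most $C\Delta_e(u)$ from their values when $u^T\mathbf Z$ is replaced by an independent $N(0,|u|^2)$ variable. After that replacement the mixed cumulant vanishes. Thus
$$|\kappa(e_1,\dots,e_r,u,\dots,u)|\le C\Delta_e(u).\tag{A.11}$$

We show that a bounded number of further directions controls $\Delta_e$. [For a related statement about a single reweighting of a log-concave law, see Diakonikolas, Kane and Ma (2026).] Fix $\nu>0$. Take $(\mathcal D_0,\delta_0)$ from the case $r=0$, for orders up to $2m_0$ and a tolerance $\beta<1$. Consider sequences $u_1,\dots,u_N$ of $(\mathcal D_0,\delta_0)$-diffuse vectors in the unit ball with $|u_i^Tu_j|\le\beta$ for $i\ne j$ and $\Delta_e(u_i)>\nu$.

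For $i\ne j$, the expectation $\mathrm E\{H_t(u_i)H_t(u_j)\}$ is within $C\beta$ of its Gaussian value $t!(u_i^Tu_j)^t$. The Gram matrix of $H_t(u_1),\dots,H_t(u_N)$ therefore has norm at most $C(1+N\beta)$, and
$$N\nu^2\le\sum_i\Delta_e(u_i)^2\le C(1+N\beta).$$
With $\beta=\nu^2/(2C)$, this bounds $N$ in terms of $\nu$. Let $\mathcal D_e$ be a longest such sequence, normalized. Then $\Delta_e(u)\le\nu$ for every $u$ in the unit ball that is $(\mathcal D_0\cup\mathcal D_e,\min(\delta_0,\beta))$-diffuse.

Now argue by induction on $r$. Take $(\mathcal D',\delta')$ for $r-1$, with tolerance $\varepsilon/(r2^{r+1})$. Let $\mathcal D$ be the union of $\mathcal D'$, $\mathcal D_0$ and all $\mathcal D_e$ with $e\in(\mathcal D')^r$. Its size is at most a constant times $p^{r!}$. Put $\delta=\min(\delta',\delta_0,\beta)$. By induction and symmetry, it suffices to treat $m>r$ with $x_{r+1},\dots,x_m$ diffuse.

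Any $x$ in the unit ball can be written as $c+x'$, where $|x'|\le1$, $x'$ is $(\mathcal D',\delta')$-diffuse, and $c$ is a combination of at most $\delta'^{-2}$ members of $\mathcal D'$ with coefficients in $[-1,1]$. To see this, repeatedly subtract the projection on a member of $\mathcal D'$ whose inner product with the remainder exceeds $\delta'$ in absolute value. Each step lowers the squared length by more than $\delta'^2$. Note that $|c|\le2$.

Replace $x_1,\dots,x_r$ by $c_1,\dots,c_r$ one at a time. By the induction hypothesis, this changes $\kappa$ by at most $\varepsilon/2$. What is left is a combination, with coefficients in $[-1,1]$, of at most $\delta'^{-2r}$ terms $\kappa(e_1,\dots,e_r,x_{r+1},\dots,x_m)$. Polarize the last $m-r$ arguments as in (A.10) and apply (A.11). Each term is at most $C\nu$ in absolute value, and a small $\nu$ finishes the proof. □

LEMMA 3. *Given $k$ and $\varepsilon>0$, there are $m_0$ and $\eta>0$ with the following property. Let $\mathbf Z$ be regular and $T=\gamma^T\mathbf Z$. In (ii) and (iii), let $V=v^T\mathbf Z$ for a unit vector $v\perp\gamma$. Consider cumulants of orders $3,\dots,m_0$.*

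(i) *If those of $T$ are bounded by $\eta$, then $\ell_0(\gamma)\le\varepsilon$.*

(ii) *If those of $(T,V)$ containing $V$ exactly once are bounded by $\eta$, then $\sup_{\mathcal H}|\mathrm E\{h(T)V\}|\le\varepsilon$.*

(iii) *If those containing $V$ once or twice are bounded by $\eta$, then $\sup_{\mathcal H}|\mathrm E\{h(T)(V^2-1)\}|\le\varepsilon$.*

PROOF. If one of the assertions fails, take counterexamples with $m_0\to\infty$ and $\eta\to0$. The vectors $(T,V)$ are standardized and have uniformly exponential tails. Along a subsequence they converge in law, together with all moments, and the test functions converge locally uniformly. Since $|h(t)|\le|t|+|t|^2$, the expectations in question converge as well.

Let $\psi(t,s)$ be the cumulant generating function of the limit, which is analytic near zero. In case (i), $\psi(t,0)=|t|^2/2$, so $T$ is standard normal. In case (ii), $\partial_s\psi(t,0)=0$. Thus $\mathrm E(Ve^{t^TT})=0$ near zero, and $\mathrm E(V|T)=0$. In case (iii) we also have $\partial_s^2\psi(t,0)=1$, which gives $\mathrm E(V^2|T)=1$. Each conclusion is a contradiction. □

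PROOF OF THEOREM 1. Take $m_0$ and $\eta$ from Lemma 3. Let $\mathcal D_1$ be the set in Proposition 2 for $r=1$ and tolerance $\eta$. Let $\mathcal D_2$ be its union with the set for $r=2$, and take the smaller $\delta$. The columns of a diffuse $\gamma$ are diffuse. Apply Lemma 3 and take suprema over unit vectors $v\perp\gamma$. □

PROOF OF COROLLARY 1. Let $\bar f=f-\mathrm Ef(\gamma^T\mathbf Z)$. Then $|\bar f(0)|\le\sqrt k$ and $\|\Sigma_{yzz}\|\le C$. The class $\mathcal H$ contains $f-f(0)$, and it contains $t\mapsto\bar f(t)c^Tt/\sqrt k$ for each unit $c\in\mathbb R^k$. Hence
$$|Q_\gamma\beta_{yz}|\le\ell_1,\qquad\|Q_\gamma\Sigma_{yzz}P_\gamma\|\le\sqrt k\,\ell_1,\qquad\|Q_\gamma\Sigma_{yzz}Q_\gamma\|\le\ell_2.$$
For any $x$ we therefore have $|Q_\gamma\Sigma_{yzz}x|\le\sqrt k\,\ell_1|x|+C|Q_\gamma x|$. By induction, $|Q_\gamma\Sigma_{yzz}^j\beta_{yz}|\le C\ell_1$ for $j<k$. Also $\|\Sigma_{yzz}-P_\gamma\Sigma_{yzz}P_\gamma\|\le2\sqrt k\,\ell_1+\ell_2$. Apply Theorem 1 with a smaller tolerance. □

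PROOF OF COROLLARY 2. Fix $\eta>0$. Use Bernstein's inequality and a $1/4$-net of the sphere with at most $9^p$ points. For $n\ge C_\eta p$, with probability at least $1-e^{-p}$, the sample means of $Y$, $\mathbf Z$, $Y\mathbf Z$, $\mathbf Z\mathbf Z^T$ and $Y\mathbf Z\mathbf Z^T$ are all within $\eta$ of their expectations in operator norm.

Let $\widehat S$, $\widehat\beta$ and $\widehat\Sigma$ be the centered sample versions of $\mathrm{Var}(\mathbf Z)$, $\beta_{yz}$ and $\Sigma_{yzz}$. The sample IHT matrix $\widehat B$ has columns $(\widehat S^{-1}\widehat\Sigma)^j\widehat S^{-1}\widehat\beta$, so $\|\widehat B-B\|\le C\eta$ for small $\eta$. Corollary 1(i), with tolerance $\eta$, gives $\|Q_\gamma\widehat B\|\le C\eta$. For small $\eta$ the least singular value of $\widehat B$ is at least $s/2$. Then $\|\widehat P-P_\gamma\|=\|Q_\gamma\widehat P\|\le C\eta/s$. □

PROOF OF THEOREM 3. The class $\mathcal H$ is totally bounded in the norm $\sup_t|h(t)|/(1+|t|^3)$. After halving $\varepsilon$, it is therefore enough to treat the members of a finite net one at a time. Fix $h$ and put $b=\mathrm E\{h(\gamma^T\mathbf Z)\mathbf Z\}$, so that $|b|\le C$.

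Take $m_0$ and $\eta$ from Lemma 3, and $(\mathcal D,\delta)$ from Proposition 2 with $r=m_0-1$ and tolerance $\eta$. Then $|v^Tb|\le\varepsilon$ for every diffuse unit vector $v\perp\gamma$, whatever $\gamma$ may be.

Let $w$ be the residual of $b$ after projection on the span of $\gamma$ and the members of $\mathcal D$ selected so far. If $|w|>\varepsilon$, then $v=w/|w|$ is orthogonal to $\gamma$ and has $v^Tb=|w|>\varepsilon$. So some $e\in\mathcal D$ has $|e^Tv|>\delta$. Selecting it multiplies $|w|^2$ by at most $1-\delta^2$. The process stops after a bounded number of steps. □

PROOF OF PROPOSITION 3. Condition R.1 is clear in cases (a) and (b). In (a) and (c) the coordinates are four-wise independent with fourth moments at most 3. Hence $\mathrm{Var}(|P\mathbf Z|^2)\le2\,\mathrm{rank}(P)$, which gives R.2.

For the moments in (c) we use a coding argument of the kind in Gross, Nezami and Walter (2021). The expectation $\mathrm E(\xi_{a_1}\cdots\xi_{a_{2t}})$ is one if the rows of the binary matrix $(a_1,\dots,a_{2t})$ span a self-orthogonal code, and zero otherwise. Every such code lies in a self-dual code of length $2t$. For a self-dual code, the complement of an information set is again an information set. Splitting the product between these two sets, the Cauchy–Schwarz inequality bounds $\sum\prod_i|v_{a_i}|$, over matrices with rows in that code, by $|v|^{2t}$. Thus for unit $v$, $\mathrm E(v^T\xi)^{2t}$ is at most the number of self-dual codes of length $2t$.

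Next let $\gamma=(v,w)/\sqrt2$ for unit vectors $v,w\in\mathbb R^q$, and put $X=v^T\xi$ and $W=w^TG$. Then
$$\ell_1(\gamma)\ge\sup_{h\in\mathcal H}\big|\mathrm E\big[h\{(X+W)/\sqrt2\}\,(X-W)/\sqrt2\big]\big|.\tag{A.12}$$
If the right side vanishes, then $\mathrm E\{e^{is(X+W)}(X-W)\}=0$ for all $s$. The characteristic function of $X$ then solves $\varphi'(s)+s\varphi(s)=0$, and $X$ is normal. By weak compactness, the right side of (A.12) exceeds some $\varepsilon_0>0$ for all standardized $X$ with $\mathrm EX^4\le3$ and $\Pr(0<X<1)=0$. We take $\varepsilon_0$ small enough that this also holds for the normal mixture in (b).

Suppose that $\mathcal D$ has fewer than $\frac12\exp(\delta^2q/8)$ members. By the usual bound on spherical caps, there is a unit $w$ such that $(0,w)$ is $(\mathcal D,\delta/2)$-diffuse. Therefore, if $v^T\xi$ has one of the laws just described, $(v,0)$ cannot be $(\mathcal D,\delta/2)$-diffuse.

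In case (b) this applies to every $v$, which contradicts the same bound on caps. In case (a) it applies to the $q$ coordinate vectors, and (P) shows that $\mathcal D$ has at least $\delta^2q/8$ members.

In case (c), let $v_f=q^{-1/2}((-1)^{f(a)})_a$ for a polynomial $f$ of degree at most two. Write $\mathrm{rk}(f)$ for the rank of its alternating form. The square of the Gauss sum $\sum_a(-1)^{f(a)}$ is either $0$ or $2^{2n-\mathrm{rk}(f)}$. Hence $v_f^T\xi$ has no mass in $(0,1)$, and $(v_f^Tv_{f'})^2\le2^{-\mathrm{rk}(f+f')}$.

There are $2^{n(n-1)/2}$ alternating forms, of which at most $2^{2nr}$ have rank at most $r$. Choose $r$ with $2^{-r/2}\le\delta^2/8$. A greedy selection gives at least $2^{n(n-1)/2-2nr}$ vectors $v_f$ whose pairwise inner products are at most $\delta^2/8$ in absolute value. By (P), $\mathcal D$ has at least $\delta^2/8$ times as many members, and this exceeds $2^{n^2/3}$ for large $n$. □
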